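# Efficient Algorithms and Lower Bounds for Robust Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study instrumental variable regression with $d$ regressors and $p\ge d$ instruments of strength $\lambda$, when an adversary may replace an $\varepsilon$-fraction of the sample. For Gaussian data with noise level $\sigma$, the statistically optimal error is $\Theta(\sigma\varepsilon/\lambda)$ for every $\varepsilon$ below a constant. We give polynomial-time algorithms whose sample size is linear in $p$. We also prove lower bounds that match them up to a factor $\log(1/\varepsilon)$, for Statistical Query (SQ) algorithms with subquadratic sample size.

- When the covariance of the instruments is known, we achieve error $O(\sigma\varepsilon\log(1/\varepsilon)/\lambda)$. The largest corruption rate that can be tolerated efficiently is about $\lambda$ if $p=d$. It drops to $\Theta(\lambda^2)$ as soon as $p\ge d+1$.
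- When this covariance is unknown, the largest such rate is $\Theta(\lambda^2)$. The best efficient error is $\Theta(\sigma\sqrt\varepsilon/\lambda)$ for the whole vector, and about $\sigma\varepsilon/\lambda^2$ for one prescribed coefficient. The algorithm for the whole vector needs only four moments.

The previous efficient algorithm used $\tilde O(p^5/\varepsilon^2)$ samples, required $\varepsilon=O(\lambda^4)$, and had error $O(\sigma\sqrt\varepsilon/\lambda^2)$.

## 1 Introduction

### 1.1 Background and Problem Definition

Instrumental variable (IV) regression is the standard way to estimate a linear causal effect when the regressors are correlated with the noise. It is used throughout econometrics and epidemiology, and least-squares temporal-difference learning is a special case [BB96]. The IV estimator divides by the correlation between instruments and regressors. This correlation is often small, so a few observations can decide the conclusion of a study [You22].

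Outlier-resistant IV estimators have a long history [KW85, RT01]. Rohatgi and Syrgkanis [RS22] gave one with polynomial running time and dimension-free error. Its sample size, its error and the corruption rate it tolerates are all polynomially worse than the statistical limits. To our knowledge, it has remained open which of these losses an efficient algorithm must incur. This paper answers that question.

**Definition 1.1.** An *IV model* is a distribution of $(Z,X,Y)\in\mathbb R^p\times\mathbb R^d\times\mathbb R$ with
$$Y=\beta\cdot X+U,\qquad \mathbb E[UZ]=0 .$$
We normalize $\Sigma_Z=\mathbb E[ZZ^T]\preceq I$ and $\Sigma_X=\mathbb E[XX^T]\preceq I$. The instruments have *strength* $\lambda>0$ if $A=\mathbb E[ZX^T]$ satisfies $\|Av\|\ge\lambda\|v\|$ for all $v$. Fix a constant $K$, and write $U=\sigma\tilde U$. In increasing order of generality, the model is:

- *Gaussian* if $(Z,X,\tilde U)$ is a centered Gaussian vector and $\mathbb E\tilde U^2\le1$;
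- *sub-Gaussian* if $u\cdot Z$, $v\cdot X$ and $\tilde U$ have $\psi_2$-norm at most $K$ for all unit $u,v$;
- *heavy-tailed* if $\mathbb E(u\cdot Z)^4$, $\mathbb E(v\cdot X)^4$ and $\mathbb E[\tilde U^2(u\cdot Z)^2]$ are at most $K$ for all unit $u,v$.

**Definition 1.2.** An *$\varepsilon$-corrupted sample* is obtained from $n$ independent draws by letting an adversary, who sees all of them, overwrite at most $\varepsilon n$.

The goal is to estimate $\beta$ in Euclidean norm. Both $A$ and $\Sigma_X$ are unknown. The matrix $\Sigma_Z$ may be known, as it is when the experimenter randomizes the instruments, and in that case we take $\Sigma_Z=I$.

Throughout, $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, and $\varepsilon n$ is a positive integer. The constants $c,C,\varepsilon_0$ and those in $O(\cdot)$ depend only on $K$. Running time counts arithmetic operations and eigenvector computations.

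### 1.2 Our Results and Techniques

Our benchmark is the following routine statistical bound.

**Proposition 1.3.** *In the Gaussian model, an inefficient estimator achieves error $O(\sigma\varepsilon/\lambda)$ with probability $1-\tau$ from an $\varepsilon$-corrupted sample of size $n\ge(p+\log(1/\tau))/\varepsilon^2$. Error $\Omega(\sigma\varepsilon/\lambda)$ is necessary for every $n$, even if $\Sigma_Z=I$.*

The table summarizes our results for the Gaussian model with $p=O(d)$, up to factors of $\log(1/\varepsilon)$. A rate is *tolerated* if, for $\|\beta\|\le1$, the error can be driven to zero as $\sigma\to0$. Each entry in the last three rows is achieved in polynomial time with $O(p/\varepsilon^2)$ samples. No efficient SQ algorithm improves it with $\varepsilon^2d^{2-\Omega(1)}$ samples.

| Setting | Largest tolerated $\varepsilon$ | Error for $\beta$ | Error for one coefficient |
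|---|---|---|---|
| Unbounded computation | constant | $\sigma\varepsilon/\lambda$ | $\sigma\varepsilon/\lambda$ |
| $\Sigma_Z$ known, $p=d$ | $\lambda$ | $\sigma\varepsilon/\lambda$ | $\sigma\varepsilon/\lambda$ |
| $\Sigma_Z$ known, $p>d$ | $\lambda^2$ | $\sigma\varepsilon/\lambda$ | $\sigma\varepsilon/\lambda$ |
| $\Sigma_Z$ unknown | $\lambda^2$ | $\sigma\sqrt\varepsilon/\lambda$ | $\sigma\varepsilon/\lambda^2$ |

#### 1.2.1 Robust Learning Algorithms

Each algorithm below receives $\varepsilon$ and an $\varepsilon$-corrupted sample, and succeeds with probability at least $1-\tau$. None needs to know $\sigma$ or $\lambda$.

**Theorem 1.4 (Basic Algorithm).** *In the heavy-tailed model, let $\varepsilon\le c\lambda^2$ and $n\ge C(p+\log(1/\tau))/\varepsilon$. Given $L\ge1$, one can compute in time $\mathrm{poly}(n,L)$ a vector $\widehat\beta$ with*
$$\|\widehat\beta-\beta\|\le O(\sigma\sqrt\varepsilon/\lambda)+e^{-L}\|\beta\| .$$

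For heavy-tailed data this is statistically optimal. Taking $Z\equiv1$ and $X\equiv\lambda$ gives mean estimation under a variance bound, so error $\Omega(\sigma\sqrt\varepsilon/\lambda)$ is necessary. If instead $Z=X$ equals $\lambda^{-1/2}$ with probability $\lambda^2$ and $0$ otherwise, then at $\varepsilon\ge10\lambda^2$ the adversary can erase every informative sample with probability $0.9$.

With light tails and known $\Sigma_Z$, we come within a logarithm of Proposition 1.3.

**Theorem 1.5 (Main Algorithm).** *In the sub-Gaussian model with $\Sigma_Z=I$, let $n\ge(p+\log(1/\tau))/\varepsilon^2$, and suppose that*
$$\varepsilon\log(1/\varepsilon)\le c\lambda\quad\text{if }p=d,\qquad\qquad \varepsilon\log(1/\varepsilon)\le c\lambda^2\quad\text{if }p>d .$$
*One can compute in time $\mathrm{poly}(n)$ a vector $\widehat\beta$ with $\|\widehat\beta-\beta\|=O(\sigma\varepsilon\log(1/\varepsilon)/\lambda)$.*

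Often only one coefficient matters, such as the effect of a treatment. Its error can be nearly linear in $\varepsilon$ even when $\Sigma_Z$ is unknown.

**Theorem 1.6 (One Coefficient).** *In the sub-Gaussian model, let $\varepsilon\le c\lambda^2$ and $n\ge C(p+\log(1/\tau))/\varepsilon^2$. Given a unit vector $\ell$ and $L\ge1$, one can estimate $\ell\cdot\beta$ in time $\mathrm{poly}(n,L)$ with error*
$$O\big(\sigma\varepsilon/\lambda^2+\sigma\varepsilon\log(1/\varepsilon)/\lambda+e^{-L}\|\beta\|\big).$$

**Intuition behind the Algorithms.** The vector $\beta$ solves $A\beta=\mathbb E[ZY]$. Robust mean estimation lets us multiply any given vector by $A$ or $A^T$, with error $O(\sqrt\varepsilon)$ times its norm. The basic algorithm runs gradient descent with these inexact products. Tracking the distance to $\beta$, rather than the objective, shows that it converges whenever $\sqrt\varepsilon\ll\lambda$.

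To tolerate more corruption, we use an idea of Diakonikolas, Kong and Stewart [DKS19] from ordinary regression. One solves the empirical estimating equation exactly and then filters on the residuals of that particular solution. If the filter finds nothing, the error is bounded by a noise term plus a small multiple of itself.

For IV regression with $p=d$, this argument never requires the empirical matrix $\widehat A$ to be close to $A$. It succeeds even when $\|\widehat A-A\|$ is far larger than the smallest singular value of $A$. For $p>d$ the empirical equation generally has no exact solution. We must then use $\widehat A$ to choose which $d$ combinations of the equations to satisfy, and this step costs a factor of $\lambda$ in the corruption rate.

#### 1.2.2 Statistical Query Lower Bounds

An SQ algorithm accesses a distribution through queries $\phi$ with values in $[0,1]$. If $\mathbb E\phi=\pi$, the oracle $\mathrm{VSTAT}(N)$ may return any number within $\max\{1/N,\sqrt{\pi(1-\pi)/N}\}$ of $\pi$. This models $N$ samples [FGR+17]. Our lower bounds hold under Huber contamination, where a clean distribution $Q$ is replaced by a distribution $P\ge(1-\varepsilon)Q$.

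**Theorem 1.7 (SQ lower bound, informal).** *Consider SQ algorithms for the Gaussian model that make polynomially many queries to $\mathrm{VSTAT}(\varepsilon^2d^{2-\gamma})$, for a constant $\gamma>0$. Above the corruption thresholds in the table, they cannot improve on the estimate $\widehat\beta=0$, however small $\sigma$ is. Below the thresholds, they cannot improve on the listed errors by more than a constant factor.*

It may seem that the case $p=d+1$ reduces to $p=d$ by discarding an instrument. However, discarding the wrong one destroys identification. In our construction one linear combination of the instruments is useless, and finding it is the hard part.

The proof builds on the second idea of [DKS19]: match three moments conditionally on an observed variable, and spend more outliers where that variable is large. Here the hidden object is a *pair*, consisting of one direction of $Z$ and one of $X$. The outliers must conceal a true correlation and fabricate a false one, while the clean instruments remain exactly standard Gaussian. We show that a single $2\times2$ matrix inequality suffices for this, and derive all our lower bounds from it.

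### 1.3 Comparison to Prior Work

The closest algorithmic work is [RS22]. It treats the generalized method of moments, including nonlinear models that we do not cover. For linear IV regression it assumes a version of the heavy-tailed model with additional eighth-moment bounds. In our normalization, Theorem 1.4 improves on it in three ways:

1. The sample size falls from $\tilde O(p^5/\varepsilon^2)$ to $O(p/\varepsilon)$.
2. The tolerated rate rises from order $\lambda^4$ to order $\lambda^2$.
3. The error falls from $O(\sigma\sqrt\varepsilon/\lambda^2)$ to $O(\sigma\sqrt\varepsilon/\lambda)$.

For Gaussian data one can also plug in a robust estimate of the joint covariance, as proposed in [COZ13]. With the estimator of [DKK+16] this has near-optimal error, but it uses $\tilde O(p^2/\varepsilon^2)$ samples (see Appendix F).

For ordinary regression, [DKS19] achieve error $O(\sigma\varepsilon\log(1/\varepsilon))$ with known covariance, and prove an $\Omega(\sigma\sqrt\varepsilon)$ SQ bound with unknown covariance. Our $\Omega(\sigma\sqrt\varepsilon/\lambda)$ bound is a direct extension of the latter. The two corruption thresholds and the rate for one coefficient have no counterpart there. Theorem 1.6 with $Z=X$ also shows that their $\sqrt\varepsilon$ barrier does not apply to a prescribed coordinate.

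Adil, Błasiok, Chen and Sridharan [ABCS26] give evidence that subquadratic regression needs $\varepsilon$ to be below the inverse condition number of $\Sigma_X$. In our model that quantity can be as small as $\lambda^2$. Theorem 1.5 shows that $d$ instruments overcome this obstacle. Our lower bound for $d+1$ instruments has a version in which $\Sigma_X$ is well conditioned. The sample threshold $\varepsilon^2d^2$ appears for related problems in [MW21, DHPT24].

We also use several established tools. Filtering the covariates before treating the residuals is due to [PJL20], and robust gradient descent to [PSBR20]. Our mean subroutine follows [DL22, HLZ20], and the VC argument that makes it uniform follows [Dep20]. Theorem 1.6 uses the orthogonal correction of double machine learning [CCD+18]. Hidden-direction lower bounds originate in [DKS17], and averaging over a continuous prior appears in [BBH+21, DKRS23].

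### 1.4 Structure of this Paper

Section 2 presents the algorithms and Section 3 the lower bounds. The supporting statements are proved in the appendices.

## 2 Robust Algorithms for IV Regression

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. Note that $\lambda\le\|A\|\le1$. The clean samples are $(Z_i,X_i,Y_i)$ and the observed ones are $(z_i,x_i,y_i)$. The untouched indices form the set $G$, and the others form $B$. For a candidate $\theta$ and $\Delta=\beta-\theta$,
$$Y-\theta\cdot X=\Delta\cdot X+\sigma\tilde U,\qquad \mathbb E[Z(Y-\theta\cdot X)]=A\Delta .$$

A *filtering step* takes weights $w_i\ge0$ and scores $f_i\ge0$ with $\sum_iw_if_i>0$. It multiplies each $w_i$ by $1-f_i/\max\{f_j:w_j>0\}$, and so sets at least one positive weight to zero. The step is *safe* if $\sum_Gw_if_i\le\sum_Bw_if_i$. A sequence of safe steps removes at most twice the initial weight of $B$.

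### 2.2 Basic Robust IV Algorithm

Split the sample into $m=1200\varepsilon n$ buckets of size $\lfloor n/m\rfloor$. Let $A_j$ and $b_j$ be the averages of $z_ix_i^T$ and $z_iy_i$ over bucket $j$.

**Proposition 2.1.** *There are a polynomial-time procedure $\mathrm{Mean}$, acting on lists of $m$ vectors, and a number $\eta=\Theta(\sqrt\varepsilon)$ with the following property. In the setting of Theorem 1.4, with probability $1-\tau$, for all $\theta,u,v$,*
$$\|\mathrm{Mean}(b_j-A_j\theta)-A(\beta-\theta)\|\le\eta(\sigma+\|\beta-\theta\|),$$
$$\|\mathrm{Mean}(A_j^Tu)-A^Tu\|\le\eta\|u\|,\qquad \|\mathrm{Mean}(A_jv)-Av\|\le\eta\|v\| .$$

> **Algorithm 1.** Start from $\theta=0$ and repeat the following $\lceil L/\eta^2\rceil$ times. Then return $\theta$.
> 1. Set $g=\mathrm{Mean}(b_j-A_j\theta)$.
> 2. Replace $\theta$ by $\theta+\frac14\mathrm{Mean}(A_j^Tg)$.

**Lemma 2.2.** *Let $\|M\|\le1$, $\eta\le1$ and $s\ge0$. Suppose that $\|g-M\Delta\|\le\eta(s+\|\Delta\|)$ and $\|g'-M^Tg\|\le\eta\|g\|$. Then, with $e=\eta(s+2\|\Delta\|)$,*
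$$\|\Delta-g'/4\|^2\le\|\Delta\|^2-\|g\|^2/8+e^2/2 .$$

*Proof.* We have $\|g'\|\le2\|g\|$ and $g'\cdot\Delta\ge g\cdot M\Delta-\eta\|g\|\|\Delta\|\ge\|g\|^2-e\|g\|$. So the left side is at most $\|\Delta\|^2-\|g\|^2/4+e\|g\|/2$. Finally, $e\|g\|/2\le\|g\|^2/8+e^2/2$. ∎

*Proof of Theorem 1.4.* Choose $c$ so that $\eta^2\le\lambda^2/160$, and apply Lemma 2.2 with $M=A$ and $s=\sigma$. We have $\|g\|^2\ge\lambda^2\|\Delta\|^2/2-e^2$ and $e^2\le2\eta^2\sigma^2+8\eta^2\|\Delta\|^2$. The next error $\Delta'$ therefore satisfies
$$\|\Delta'\|^2\le(1-\lambda^2/16)\|\Delta\|^2+\tfrac58e^2\le(1-\lambda^2/32)\|\Delta\|^2+2\eta^2\sigma^2 .$$
After $\lceil L/\eta^2\rceil$ steps, $\|\Delta\|^2\le \exp(-5L)\|\beta\|^2+64\eta^2\sigma^2/\lambda^2$. ∎

Theorem 1.6 runs the same iteration on the transposed system. It is proved in Appendix C.

### 2.3 Main Algorithm: Near-Optimal Error and Higher Corruption Rates

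Let $\delta=C_0\varepsilon\log(1/\varepsilon)$ for a large constant $C_0$. Given weights $w_i\in[0,1/n]$ and scores $f_i\ge0$, order the indices by decreasing score. Let $J$ be the shortest prefix of weight at least $\varepsilon$. We set $\mathrm{Tail}(f)=\sum_{i\in J}w_if_i$, and write $\mathrm{Trim}(f)$ for the filtering step with scores $f_i\mathbf 1[i\in J]$.

> **Algorithm 2.** Start from $w_i=1/n$.
>
> *Stage 1.* While $\sum_iw_iz_iz_i^T$ has a unit eigenvector $u$ with eigenvalue above $1+5\delta$, apply $\mathrm{Trim}((u\cdot z_i)^2)$. Then do the same with $x_i$ in place of $z_i$.
>
> *Stage 2.* While $\sum_iw_i\ge1-2\varepsilon$, perform the following round.
> 1. Set $\widehat A=\sum_iw_iz_ix_i^T$ and $\widehat b=\sum_iw_iz_iy_i$.
> 2. If $\widehat A\theta=0$ for some $\theta\neq0$, call the round *singular* and set $r_i=\theta\cdot x_i$. Otherwise let $\theta$ minimize $\|\widehat b-\widehat A\theta\|$ and set $r_i=y_i-\theta\cdot x_i$.
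> 3. Set $T=\mathrm{Tail}(r_i^2)$. Unless the round is singular, record $(\theta,T)$.
> 4. If $T=0$, leave the loop. Otherwise apply $\mathrm{Trim}(r_i^2)$.
>
> Return the recorded $\theta$ with the smallest $T$.

The analysis needs one deterministic condition on the clean sample. Write $W=(Z,X,\tilde U)$.

**Definition 2.3.** The clean sample is *good* if $\|\sum_iw_iW_iW_i^T-\mathbb E[WW^T]\|\le\delta$ for all $w\in[0,1/n]^n$ with $\sum_iw_i\ge1-3\varepsilon$.

**Proposition 2.4.** *In the sub-Gaussian model, a clean sample of size $n\ge(p+\log(1/\tau))/\varepsilon^2$ is good with probability $1-\tau$.*

The next proposition says that a small tail certifies a small error, while a large tail is mostly due to outliers.

**Proposition 2.5.** *Let the clean sample be good and $\Sigma_Z=I$. Assume $\delta\le\lambda/36$ if $p=d$, and $\delta\le\lambda^2/64$ if $p>d$. Then every step of Stage 1 is safe. In a round of Stage 2, set $(\Delta,s)=(\theta,0)$ if the round is singular, and $(\Delta,s)=(\beta-\theta,\sigma)$ otherwise. Let $\rho^2=\|\Delta\|^2+s^2$. Whether or not the earlier rounds were safe:*

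*(i) $\lambda\|\Delta\|\le3\delta\rho+3\sqrt{6\delta T}$.*

*(ii) If $T>4\delta\rho^2$, then the round's filtering step is safe.*

*Proof of Theorem 1.5.* Assume that the clean sample is good. The algorithm performs at most $n$ filtering steps, so it runs in polynomial time.

Call a round *light* if $T\le4\delta\rho^2$. Until a light round occurs, every step is safe and has $T>0$. The total weight then stays at least $1-2\varepsilon$, and the loop continues. Hence some round is light.

In a light round, (i) gives $\lambda\|\Delta\|\le18\delta\rho\le\lambda\rho/2$, so $\|\Delta\|^2\le s^2/3$. This is impossible in a singular round, where $\Delta\ne0$ and $s=0$. The round is therefore recorded, and it has $T\le4\delta\cdot\frac43\sigma^2\le6\delta\sigma^2$.

The returned round has the same bound on $T$. For that round, (i) gives $\lambda\|\Delta\|\le3\delta(\|\Delta\|+\sigma)+18\delta\sigma$. Since $3\delta\le\lambda/12$, we conclude that $\|\Delta\|\le23\delta\sigma/\lambda$. ∎

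## 3 Statistical Query Lower Bounds

**Theorem 3.1.** *Let $\lambda\le1/6$, and let $q$ be an integer with $2\le q\le\varepsilon^2(d-1)$. Consider an algorithm that knows $\varepsilon,\lambda,\sigma$ and makes at most $e^q/20$ queries to $\mathrm{VSTAT}(c\,\varepsilon^2d^2/q^2)$. It cannot solve any of the following tasks with probability $2/3$ on all Gaussian IV models under Huber contamination of rate $\varepsilon$.*

*(a) For any fixed $\sigma\in[0,1/2]$, and given that $\|\beta\|=1$, return $\widehat\beta$ with $\|\widehat\beta-\beta\|<1$, in any one of these cases:*

1. *$\Sigma_Z=I$, $p>d$ and $\varepsilon\ge1600\lambda^2$;*
2. *$\Sigma_Z=I$, $p=d$ and $\varepsilon\ge60\lambda$;*
3. *$I/2\preceq\Sigma_Z\preceq I$, $p\ge d$ and $\varepsilon\ge1600\lambda^2$.*

*(b) For $I/2\preceq\Sigma_Z\preceq I$, $p\ge d$, $\sigma>0$ and $\varepsilon\le\lambda^2$, return $\widehat\beta$ with $\|\widehat\beta-\beta\|\le c\sigma\sqrt\varepsilon/\lambda$.*

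*(c) In the setting of (b), estimate the first coordinate of $\beta$ within $c\sigma\varepsilon/\lambda^2$.*

For $\sigma=1/2$, the instances in (a) have $I/16\preceq\Sigma_X\preceq I$. So in case 1 with $\varepsilon=1600\lambda^2$, both covariances are well conditioned and error $O(\lambda)$ is statistically possible. Yet the algorithm cannot beat error $1$.

We now describe the construction. Let $Q$ be a distribution of $(h,T)\in\mathbb R^3\times\mathbb R^2$, and let $a\in\mathbb R^k$ be a unit vector. Define $Q^a$ as the law of $(h,G_1,G_2)\in\mathbb R^3\times\mathbb R^k\times\mathbb R^k$ in which $(h,(a\cdot G_1,a\cdot G_2))\sim Q$. The components of $G_1$ and $G_2$ orthogonal to $a$ are standard Gaussian, independent of each other and of everything else.

Let $\varphi$ be the density of $\mathcal N(0,I_3)$, and set
$$\omega(h)=\frac\varepsilon4(1+\|h\|^2),\qquad R(h)=\frac{1+\omega(h)}{1+\varepsilon}\,\varphi(h).$$
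Then $R$ is a probability density. Under the reference distribution $P_0$, the vector $h$ has density $R$, and $(G_1,G_2)$ is an independent standard Gaussian.

**Proposition 3.2.** *Under $Q$, let $h\sim\mathcal N(0,I_3)$ and $T\mid h\sim\mathcal N(Mh,S)$, where*
$$S+\frac{40}{\varepsilon}MM^T\preceq\Big(1+\frac\varepsilon8\Big)I .\tag{1}$$
*Then there is a distribution $P\ge(1-\varepsilon)Q$ with the following property. Fix a query $\phi$ and an integer $2\le q\le\varepsilon^2k$. With probability at least $1-2e^{-q}$ over a uniform unit vector $a$, the number $\mathbb E_{P_0}\phi$ is a valid answer of $\mathrm{VSTAT}(c\,\varepsilon^2k^2/q^2)$ for $P^a$.*

Condition (1) is the source of the two thresholds. A direction with a constant amount of variance to spare can hide a correlation of order $\sqrt\varepsilon$ with $h$. A direction of full variance can hide one of order $\varepsilon$. The outliers come from the next lemma.

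**Lemma 3.3.** *Assume (1), and write $m=Mh$ and $\omega=\omega(h)$. Then $\|m\|^2\le\omega/5$. Moreover, there is a distribution $B_h$ on $\mathbb R^2$, measurable in $h$ and supported on $\{\|T\|^2\le C(\omega+1/\omega)\}$, such that $\mathcal N(m,S)+\omega B_h$ and $(1+\omega)\mathcal N(0,I_2)$ have the same moments of degree at most $3$.*

Appendix D proves Theorem 3.1 and Proposition 3.2, and Appendix E proves Lemma 3.3.

## A Proof of Proposition 2.1: Regularity Conditions for Algorithm 1

The following lemma is essentially known [DL22, HLZ20]. We prove it in the form that we need.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_m$ be vectors. Suppose that for some unknown $\mu$ and $\rho\ge0$, and every unit $u$, at most $m/400$ indices have $|u\cdot(\xi_j-\mu)|>\rho$. Then a polynomial-time procedure $\mathrm{Mean}$ returns a point within $O(\rho)$ of $\mu$.*

*Proof.* The procedure will commute with translations, so assume $\mu=0$.

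We first find a large subset with bounded second moment. Let $H\succeq0$ have trace $1$, and draw $u\sim\mathcal N(0,H)$. Then $\|u\|\le5$ with probability at least $0.96$. If $\xi_j^TH\xi_j>100\rho^2$, then $|u\cdot\xi_j|>5\rho$ with probability at least $0.6$. So $|u\cdot\xi_j|>\rho\|u\|$ with probability at least $1/2$, and there are at most $m/200$ such indices $j$.

By the minimax theorem, some $w^*\in[0,1/m]^m$ of total weight at least $1-1/200$ has $\sum_jw_j^*\xi_j\xi_j^T\preceq100\rho^2I$. In this proof, let $G=\{j:w^*_j\ge1/(2m)\}$ and let $B$ be its complement. Then $|B|\le m/100$ and $\frac1m\sum_G\xi_j\xi_j^T\preceq r^2I$, where $r^2=200\rho^2$.

The procedure starts from $w_j=1/m$ and repeats the following while the total weight is at least $0.98$. It computes the weighted mean $\mu_w$ and the top eigenpair $(\Lambda,u)$ of $\sum_jw_j(\xi_j-\mu_w)(\xi_j-\mu_w)^T$, and records $(\mu_w,\Lambda)$. It stops if $\Lambda=0$, and otherwise filters with scores $(u\cdot(\xi_j-\mu_w))^2$. It returns the recorded mean with the least $\Lambda$.

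In every round, $(\sum_Gw_j)\mu_w=\sum_Gw_j\xi_j+\sum_Bw_j(\xi_j-\mu_w)$. Cauchy–Schwarz then gives
$$0.97\,\|\mu_w\|\le r+\sqrt\Lambda/10 .$$
The weighted score of $G$ is thus at most $2r^2+2\|\mu_w\|^2\le7r^2+\Lambda/20$, while the total weighted score is $\Lambda$. So the step is safe when $\Lambda>20r^2$. Safe steps keep the total weight at least $0.98$, so some record has $\Lambda\le20r^2$. The displayed inequality, applied to the returned record, finishes the proof. ∎

*Proof of Proposition 2.1.* Let $E_j$ be the average of $Z_i(X_i,\tilde U_i)^T$ over the clean bucket $j$, minus its expectation $[A\;\,0]$. For unit $u,v$ we have $\mathbb E(u^TE_jv)^2\le2K/\lfloor n/m\rfloor=O(\varepsilon)$. By Chebyshev's inequality, $\Pr[|u^TE_jv|>\eta_0]\le1/1200$ for some $\eta_0=\Theta(\sqrt\varepsilon)$.

The sets $\{E:(u^TEv)^2>\eta_0^2\}$ are defined by one inequality of degree four in $p+d+1$ real parameters. They therefore have VC dimension $O(p)$ [GJ95]. Since $m\ge C(p+\log(1/\tau))$, the VC inequality shows that with probability $1-\tau$, for all unit $u,v$, at most $m/600$ indices have $|u^TE_jv|>\eta_0$. The adversary touches at most $m/1200$ further buckets.

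On an untouched bucket, $b_j-A_j\theta-A\Delta=E_j(\Delta,\sigma)$ and $(A_j-A)v=E_j(v,0)$. Hence the three lists satisfy Lemma A.1 with $\rho$ equal to $\eta_0(\sigma+\|\Delta\|)$, $\eta_0\|u\|$ and $\eta_0\|v\|$, respectively. ∎

## B Proofs of Propositions 2.4 and 2.5: Analysis of Algorithm 2

*Proof of Proposition 2.4.* We use the following bound [Ver10, Remark 5.40]. Take $N$ independent copies of an $O(1)$-sub-Gaussian vector in $\mathbb R^D$. With probability $1-2e^{-t}$, their empirical second moment is within $O(\sqrt{(D+t)/N}+(D+t)/N)$ of its expectation. Here $D=p+d+1\le3p$.

For the whole sample, $t=\log(4/\tau)$ gives deviation $O(\varepsilon)$. For the subsets $F$ of size $3\varepsilon n$, take $t=3\varepsilon n\log(e/(3\varepsilon))+\log(4/\tau)$. A union bound gives $\|\frac1n\sum_FW_iW_i^T\|=O(\varepsilon\log(1/\varepsilon))$ for all of them. For $w$ as in Definition 2.3, the vector $(1/n-w_i)_i$ is dominated by a convex combination of the vectors $\mathbf 1_F/n$. Adding the two bounds proves the claim. ∎

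*Proof of Proposition 2.5.* We start with two facts about tails. The set $B$ has weight at most $\varepsilon$, while $J$ has weight at least $\varepsilon$ and holds the largest scores. Hence
$$\textstyle\sum_Bw_if_i\le\mathrm{Tail}(f).\tag{2}$$
Next, suppose that $f_i=(v\cdot W_i)^2$ on $G$. The weight of $J$ is at most $\varepsilon+1/n\le2\varepsilon$. Apply Definition 2.3 to the weights $1/n$ and $1/n-w_i\mathbf 1[i\in G\cap J]$, and subtract. This gives $\sum_{G\cap J}w_if_i\le2\delta\|v\|^2$. Therefore
$$\mathrm{Tail}(f)>4\delta\|v\|^2\quad\Longrightarrow\quad\mathrm{Trim}(f)\text{ is safe}.\tag{3}$$

*Stage 1.* The total weighted score exceeds $1+5\delta$, and $G$ contributes at most $1+\delta$. By (2) and (3), the step is safe.

*Stage 2.* On $G$ we have $r_i=(0,\Delta,s)\cdot W_i$, so (ii) follows from (3).

For (i), note that in every round $G$ has weight at least $1-3\varepsilon$. So Definition 2.3 applies to the weights restricted to $G$. In particular, $\sum_Gw_iz_iz_i^T\succeq(1-\delta)I$. Weights have only decreased since Stage 1, so
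$$\textstyle\sum_Bw_iz_iz_i^T\preceq6\delta I,\qquad\sum_Bw_ix_ix_i^T\preceq2I.\tag{4}$$
Let $e=\sum_iw_ir_iz_i-A\Delta$. By Definition 2.3, the sum over $G$ is within $\delta\rho$ of $A\Delta$. By Cauchy–Schwarz, (2) and (4), the sum over $B$ has norm at most $\sqrt{6\delta T}$. Thus $\|e\|\le\delta\rho+\sqrt{6\delta T}$, and it remains to show that $\|A\Delta\|\le3\|e\|$.

If the round is singular, or if $p=d$, then $\sum_iw_ir_iz_i=0$. In that case $A\Delta=-e$.

Otherwise $p>d$. Definition 2.3 and (4) give $\|\widehat A-A\|\le\delta+\sqrt{12\delta}\le\lambda/2$, so $\|\widehat A\Delta-A\Delta\|\le\|A\Delta\|/2$. The normal equations say that $\widehat A^T(A\Delta+e)=0$. Therefore
$$\tfrac12\|A\Delta\|^2\le\widehat A\Delta\cdot A\Delta=-\widehat A\Delta\cdot e\le\tfrac32\|A\Delta\|\,\|e\|.\qquad∎$$

## C Proof of Theorem 1.6: Estimating One Coefficient

Assume the conclusions of Propositions 2.1 and 2.4, each applied with failure probability $\tau/2$. Let $\widehat\beta$ be the output of Algorithm 1, and let $\Delta=\beta-\widehat\beta$.

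We first solve $A^T\alpha=\ell$ approximately. The exact solution $\alpha^*=A(A^TA)^{-1}\ell$ has norm at most $s=1/\lambda$. Starting from $\alpha=0$, repeat the following update $t=\lfloor1/(5\eta^2)\rfloor$ times:
$$g=\ell-\mathrm{Mean}(A_j^T\alpha),\qquad\alpha\leftarrow\alpha+\tfrac14\mathrm{Mean}(A_jg).$$
Since $\|\alpha\|\le s+\|\alpha^*-\alpha\|$, Lemma 2.2 applies with $M=A^T$ and error vector $\alpha^*-\alpha$. While that vector has norm at most $2s$, a step changes its squared norm by at most $12.5\,\eta^2s^2-\|g\|^2/8$. By induction the squared norm never exceeds $3.5s^2$. Summing over the steps gives $\sum\|g\|^2\le28s^2$.

Let $\widehat\alpha$ be the iterate with the smallest $\|g\|$. Then
$$\|\widehat\alpha\|\le3/\lambda,\qquad\|A^T\widehat\alpha-\ell\|\le s\sqrt{28/t}+3\eta s=O(\sqrt\varepsilon/\lambda).$$

Now form the numbers $(\widehat\alpha\cdot z_i)(y_i-\widehat\beta\cdot x_i)$. Discard the $\varepsilon n$ largest and the $\varepsilon n$ smallest, and let $\psi$ be the average of the rest. Output $\ell\cdot\widehat\beta+\psi$.

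Corruption shifts each order statistic by at most $\varepsilon n$ ranks. So $\psi$ lies between the average of the $(1-2\varepsilon)n$ smallest clean values and that of the $(1-2\varepsilon)n$ largest. By Definition 2.3, both averages are within $O(\delta\|\widehat\alpha\|(\sigma+\|\Delta\|))$ of $\widehat\alpha^TA\Delta$. Hence
$$\ell\cdot\widehat\beta+\psi-\ell\cdot\beta=(A^T\widehat\alpha-\ell)\cdot\Delta+O\big(\delta(\sigma+\|\Delta\|)/\lambda\big).$$
The theorem follows from the bound on $\|\Delta\|$ in Theorem 1.4, since $\delta=O(\sqrt\varepsilon)$ and $\sqrt\varepsilon=O(\lambda)$. ∎

## D Proof of Theorem 3.1: Statistical Query Lower Bounds

### D.1 The Hard Instances

In each instance, $(Z,X,Y)$ is a fixed linear function of $(h,G_1,G_2)$ that does not depend on $a$. The clean model is the image of $Q^a$, and its contamination is the image of $P^a$. Larger values of $p$ are reached by appending independent standard Gaussian instruments.

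Suppose that (1) holds. Let the oracle answer $\mathbb E_{P_0}\phi$ whenever this is valid, and fix the algorithm's coins. By Proposition 3.2 and a union bound, with probability at least $0.9$ over $a$ the algorithm returns one fixed output, namely its output under $P_0$. It thus suffices to show that any fixed output is correct with probability at most $1/2$. The success probability is then at most $0.6$.

Below, $T=(t,v)$, and $g_1,g_2$ are independent standard Gaussians that are independent of $h$.

**Part (a).** Let $\kappa=2\lambda$, and define
$$t=\kappa_1h_2+s_1g_1,\qquad v=\kappa h_1-\kappa t+\sigma g_2,$$
$$Z=(h_1,G_1),\qquad X'=\tfrac12(G_2+\kappa G_1),\qquad Y=\tfrac12(\kappa h_1+\sigma h_3).$$
The remaining choices depend on the case.

| Case | $k$ | $\kappa_1$ | $s_1^2$ | $X$ | $\beta$ |
|---|---|---|---|---|---|
| 1 | $d$ | $0$ | $1$ | $X'$ | $a$ |
| 2 | $d-1$ | $\kappa$ | $1-\kappa^2$ | $(h_2/2,\,X')$ | $(0,a)$ |
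| 3 | $d-1$ | $\kappa$ | $1/2$ | $(h_2/2,\,X')$ | $(0,a)$ |

In all three cases, $\kappa^2\le\varepsilon/400$.

We first check that these are IV models. Since $a\cdot X'=\frac12(\kappa h_1+\sigma g_2)$, we have $U=\frac\sigma2(h_3-g_2)$. This is independent of $Z$ and has variance at most $\sigma^2$. For unit $u\perp a$,
$$\mathbb E[Z(u\cdot X')]=(0,\lambda u),\qquad\mathbb E[Z(a\cdot X')]=(\lambda,0),\qquad\mathbb E[Zh_2/2]=(0,\kappa_1a/2).$$
So $A^TA=\lambda^2I$ in each case. The matrix $\Sigma_Z$ is the identity, except that it has eigenvalue $\kappa_1^2+s_1^2$ along $(0,a)$. The eigenvalues of $\Sigma_X$ are among $\frac14$, $\frac14(1+\kappa^2)$ and $\frac14(\kappa^2+\sigma^2)$.

Next we check (1). The quadratic form of its left side at $(x,y)\in\mathbb R^2$ is
$$(x-\kappa y)^2\,(s_1^2+40\kappa_1^2/\varepsilon)+y^2\,(\sigma^2+40\kappa^2/\varepsilon).$$
In all cases $s_1^2+40\kappa_1^2/\varepsilon\le1+\varepsilon/20$. In case 2 this uses $\varepsilon\ge60\lambda$. Also $\sigma^2+40\kappa^2/\varepsilon\le0.35$, and
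$$(x-\kappa y)^2\le(1+\varepsilon/20)x^2+(1+20/\varepsilon)\kappa^2y^2 .$$
The form is therefore at most $(1+\varepsilon/20)^2x^2+y^2/2$, which gives (1).

Finally, no vector is at distance less than $1$ from both $a$ and $-a$. So a fixed output is correct with probability at most $1/2$.

**Parts (b) and (c).** Rescaling $Y$ lets us assume $\sigma=2$. Let $k=d-1$, $\kappa=6\lambda\le1$ and $\mu=\sqrt{\varepsilon/80}\le\lambda$. For a uniform sign $\zeta$, define
$$t=\mu h_3+g_1/\sqrt2,\qquad v=\zeta\mu h_1+g_2/\sqrt2,$$
$$Z=(h_1,G_1),\qquad X=\tfrac12\big((h_2,G_2)+\kappa Z\big),\qquad Y=h_3 .$$
The left side of (1) equals $I$. Neither $P_0$ nor the linear map depends on $\zeta$.

Put $\bar a=(0,a)$ and $\nu=\frac12+\mu^2$. Then $\Sigma_Z=I-(1-\nu)\bar a\bar a^T$. Both $Z$ and $(h_2,G_2)$ have covariance at most $I$, so $\Sigma_X\preceq I$. Moreover,
$$A=\tfrac12(\kappa\Sigma_Z+\zeta\mu\,e_1\bar a^T),\qquad\mathbb E[ZY]=\mu\bar a .$$
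The smallest singular value of $A$ is at least $\kappa/4-\mu/2\ge\lambda$. Solving $A\beta=\mathbb E[ZY]$ gives
$$\beta=\frac{2\mu}{\kappa\nu}\Big(\bar a-\zeta\frac\mu\kappa e_1\Big).$$
Since $\|\beta\|\le1$, the noise $U=Y-\beta\cdot X$ has standard deviation at most $2$.

Replacing $a$ by $-a$ moves $\beta$ by $\Omega(\sqrt\varepsilon/\lambda)$. Replacing $\zeta$ by $-\zeta$ moves its first coordinate by $\Omega(\varepsilon/\lambda^2)$. For small $c$, a fixed output thus solves either task with probability at most $1/2$. ∎

### D.2 Proof of Proposition 3.2

Under $P$, let $h$ have density $R$, and let
$$T\mid h\sim\frac{\mathcal N(Mh,S)+\omega B_h}{1+\omega}.$$
Then $P\ge Q/(1+\varepsilon)\ge(1-\varepsilon)Q$.

Let $H_J$ denote the orthonormal Hermite polynomials, and set $c_J(h)=\mathbb E_P[H_J(T)\mid h]$ for $J\in\mathbb N^2$. By Lemma 3.3, $c_J=0$ for $1\le|J|\le3$. For $0\le\rho<1$, define
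$$\Phi(\rho)=\mathbb E_{h\sim R}\sum_{|J|\ge4}c_J(h)^2\rho^{|J|}.$$

**Claim D.1.** *We have $\Phi(\rho)\le C\varepsilon^{-2}\rho^4e^{C\rho/\varepsilon}/(1-\rho)$.*

*Proof.* Mehler's formula in $\mathbb R^2$ states that $\sum_J\rho^{|J|}H_J(T)^2=(1-\rho^2)^{-1}e^{\rho\|T\|^2/(1+\rho)}$. By Minkowski's inequality, every distribution $\mathcal D$ on $\mathbb R^2$ satisfies
$$\sum_J\rho^{|J|}(\mathbb E_{\mathcal D}H_J)^2\le\frac1{1-\rho}\Big(\mathbb E_{\mathcal D}\,e^{\rho\|T\|^2/(2+2\rho)}\Big)^2.\tag{5}$$
By the definitions of $P$ and $R$, we have $\Phi\le2\Phi_1+2\Phi_2$, where
$$\Phi_1(\rho)=\mathbb E_{h\sim\varphi}\sum_{|J|\ge4}\rho^{|J|}(\mathbb E_{\mathcal N(Mh,S)}H_J)^2,\qquad\Phi_2(\rho)=\mathbb E_{h\sim\varphi}\,\omega^2\sum_{|J|\ge4}\rho^{|J|}(\mathbb E_{B_h}H_J)^2 .$$
For small $\varepsilon_0$ we have $\mathbb E_\varphi e^{C\omega}=O(1)$ and $\mathbb E_\varphi[\omega^2e^{C\omega}]=O(\varepsilon^2)$.

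For $T\sim\mathcal N(m,S)$, use $\|T\|^2\le3\|m\|^2+\frac32\|T-m\|^2$, $S\preceq\frac98I$ and $\|m\|^2\le\omega/5$. These give $\mathbb Ee^{\|T\|^2/4}\le Ce^{\omega}$. So (5) yields $\Phi_1(\rho)\le C/(1-\rho)$. The support bound on $B_h$, together with $\omega\ge\varepsilon/4$, yields $\Phi_2(\rho)\le C\varepsilon^2e^{C\rho/\varepsilon}/(1-\rho)$.

Both series have nonnegative coefficients and start at degree four. Hence $\Phi_i(\rho)\le(\rho/\rho_0)^4\,\Phi_i(\max\{\rho,\rho_0\})$ for every $\rho_0\in(0,1)$. Take $\rho_0=1/2$ for $\Phi_1$ and $\rho_0=\varepsilon$ for $\Phi_2$. ∎

**Claim D.2.** *Let $\rho=|a\cdot a'|$ for independent uniform unit vectors $a,a'\in\mathbb R^k$. Then $\|\Phi(\rho)\|_{L^q}=O(q^2/(\varepsilon^2k^2))$.*

*Proof.* Apply Hölder's inequality to the three factors in Claim D.1. The bound $\mathbb Ee^{s\,a\cdot a'}\le e^{s^2/(2k)}$ gives
$$\|\rho^4\|_{L^{3q}}=O(q^2/k^2),\qquad\|e^{C\rho/\varepsilon}\|_{L^{3q}}\le2e^{O(q/(\varepsilon^2k))}=O(1).$$
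The variable $1-\rho^2$ has the $\mathrm{Beta}(\frac{k-1}2,\frac12)$ law, and $6q\le k-2$. So
$$\mathbb E(1-\rho^2)^{-3q}=\prod_{j=1}^{3q}\frac{k-2j}{k-1-2j}\le2^{3q},$$
and $\|(1-\rho)^{-1}\|_{L^{3q}}\le4$. ∎

The distribution $P^a$ need not have a density with respect to $P_0$, so we work with mixtures over $a$. Let $E$ be a set of unit vectors of measure at least $e^{-q}$, and let $P^E$ be the average of $P^a$ over $a\in E$.

For $I\in\mathbb N^k$, put $e_I(a)=\sqrt{|I|!/I!}\;a^I$. A standard Gaussian vector $G$ satisfies $\mathbb E[H_I(G)\mid a\cdot G=t]=e_I(a)H_{|I|}(t)$. Therefore
$$\mathbb E_{P^a}[H_{I_1}(G_1)H_{I_2}(G_2)\mid h]=c_{(|I_1|,|I_2|)}(h)\,e_{I_1}(a)\,e_{I_2}(a).$$
Also $\sum_{|I|=j}e_I(a)e_I(a')=(a\cdot a')^j$. Sum the squares of the nonconstant Hermite coefficients of $P^E$ given $h$, and average over $h\sim R$. By Hölder's inequality, the result is at most
$$\mathbb E\big[\Phi(|a\cdot a'|)\;\big|\;a,a'\in E\big]\le\Pr[E]^{-2/q}\,\|\Phi(\rho)\|_{L^q}\le1/N_0,\qquad N_0=\Theta(\varepsilon^2k^2/q^2).$$

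For almost every $h$, these coefficients thus define a function in Gaussian $L^2$. The signed measure with that density has the same moments as the conditional law of $P^E$. Both have finite moment generating functions everywhere, so they coincide. Since $P^E$ and $P_0$ have the same $h$-marginal, we obtain $\chi^2(P^E\,\|\,P_0)\le1/N_0$.

Write $\pi_0=\mathbb E_{P_0}\phi$ and $\pi_a=\mathbb E_{P^a}\phi$. By Cauchy–Schwarz, $|\mathbb E_{P^E}\phi-\pi_0|\le r$, where $r=\sqrt{\pi_0(1-\pi_0)/N_0}$. So each of the sets $\{a:\pi_a>\pi_0+r\}$ and $\{a:\pi_a<\pi_0-r\}$ has measure less than $e^{-q}$.

Outside these sets, $x=|\pi_a-\pi_0|$ satisfies $x^2\le(\pi_a(1-\pi_a)+x)/N_0$. This implies $x\le\max\{2/N_0,\sqrt{2\pi_a(1-\pi_a)/N_0}\}$. Hence $\pi_0$ is a valid answer of $\mathrm{VSTAT}(N_0/2)$. ∎

## E Proof of Lemma 3.3

Put $\Gamma=(1+\varepsilon/8)I-S$ and $D=I+(I-S)/\omega$. By (1), $0\preceq\Gamma\preceq2I$ and
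$$mm^T\preceq\|h\|^2MM^T\preceq(\omega/10)\,\Gamma .$$
In particular, $\|m\|^2\le\omega/5$. Since $\omega\ge\varepsilon/4$, we have $\Gamma/\omega+I/2\preceq D\preceq(1+1/\omega)I$. It follows that
$$\frac{1+\omega}{\omega^2}\,mm^T\preceq\frac1{10}\Big(\frac\Gamma\omega+2I\Big)\preceq\frac25D.\tag{6}$$

We must match the first three moments of the signed measure $\big((1+\omega)\mathcal N(0,I)-\mathcal N(m,S)\big)/\omega$. It has mass $1$, mean $-m/\omega$ and covariance
$$V=D-\frac{1+\omega}{\omega^2}\,mm^T .$$
By (6), $\frac35D\preceq V\preceq D$. The identity $\mathbb E(\mu+sg)^3=\mu^3+3\mu s^2$ shows that its third central moment in direction $u$ is
$$F(u)=\frac{1+\omega}{\omega^2}\Big(3\,(u\cdot m)\,u^T(I-S)u-\frac{2+\omega}\omega\,(u\cdot m)^3\Big).$$

Suppose that $u^TDu\le1$. Then (6) gives $|u\cdot m|\le\omega/\sqrt{1+\omega}$. Also $\|u\|^2\le2$, so $|u^T(I-S)u|=\omega\,\big|u^TDu-\|u\|^2\big|\le2\omega$. Thus $|F(u)|\le8\sqrt{1+\omega}$. The cubic form $F(V^{-1/2}u)$ is therefore $O(\sqrt{1+\omega})$ on the unit circle.

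Let $u_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ for $j=1,\dots,4$. These vectors are pairwise nonparallel, so the cubes $(u\cdot u_j)^3$ form a basis of the cubic forms on $\mathbb R^2$. Write $F(V^{-1/2}u)=\sum_jf_j(u\cdot u_j)^3$, where $|f_j|=O(\sqrt{1+\omega})$.

Let $\zeta_j$ be the mean-zero random variable supported on the two roots of $x^2-\sqrt2f_jx-1$. That equation gives $\mathbb E\zeta_j^2=1$, $\mathbb E\zeta_j^3=\sqrt2f_j$ and $|\zeta_j|\le1+\sqrt2|f_j|$. Choose $j$ uniformly and set $\xi=\sqrt2\,\zeta_ju_j$. Since $\sum_ju_ju_j^T=2I$, the vector $\xi$ has mean $0$ and covariance $I$. Moreover, $\mathbb E(u\cdot\xi)^3=F(V^{-1/2}u)$.

Let $B_h$ be the law of $-m/\omega+V^{1/2}\xi$. It has the required moments, and its atoms and weights are continuous in $h$. By (6), $\|m/\omega\|^2\le\|D\|$. So every atom has squared norm $O(\|D\|(1+\omega))=O(\omega+1/\omega)$. ∎

## F Proof of Proposition 1.3: The Statistical Benchmark

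**Upper bound.** Let $\Sigma$ be the covariance of $(Z,X,Y)$. We estimate it from one-dimensional medians, in the spirit of [CGR18]. For each $v$, let $\mathrm{med}(v)$ be the median of $|v\cdot(z_i,x_i,y_i)|$, divided by the median of $|\mathcal N(0,1)|$. By the VC inequality for slabs, with probability $1-\tau$ all the corresponding empirical distribution functions are within $O(\varepsilon)$ of the true ones, even after corruption. Hence $\mathrm{med}(v)^2=(1\pm C\varepsilon)\,v^T\Sigma v$ for all $v$.

Choose any $\widehat\Sigma\succeq0$ with the same property. Then $(1-\gamma)\Sigma\preceq\widehat\Sigma\preceq(1+\gamma)\Sigma$ for some $\gamma=O(\varepsilon)$.

Let $g(\theta)=A(\beta-\theta)$ and $s(\theta)^2=\mathbb E(Y-\theta\cdot X)^2$. Both are determined by $\Sigma$. Let $\widehat g$ and $\widehat s$ be the same quantities computed from $\widehat\Sigma$. Then $\|\widehat g(\theta)-g(\theta)\|\le\gamma s(\theta)$ and $\widehat s(\theta)^2=(1\pm\gamma)s(\theta)^2$.

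Return a minimizer $\widehat\beta$ of the convex quadratic $\Psi(\theta)=\|\widehat g(\theta)\|^2+\gamma^2\widehat s(\theta)^2$. We have $\Psi(\beta)\le3\gamma^2\sigma^2$, and $\|g(\theta)\|\le3\sqrt{\Psi(\theta)}$ for all $\theta$. So $\lambda\|\widehat\beta-\beta\|=O(\gamma\sigma)$.

The same final step can be applied to the polynomial-time covariance estimate of [DKK+16]. This gives the quadratic-sample algorithm mentioned in Section 1.3.

**Lower bound.** Let $Z\sim\mathcal N(0,I_p)$ and $X=\lambda(Z_1,\dots,Z_d)$, and let $U\sim\mathcal N(0,\sigma^2)$ be independent of $Z$. The models with $\beta=0$ and $\beta=\frac{\varepsilon\sigma}{10\lambda}e_1$ are within total variation distance $\varepsilon/10$. Optimally coupled samples from them differ in at most $\varepsilon n$ places with probability at least $0.9$, and then the adversary can turn one into the other. So no estimator achieves error below $\varepsilon\sigma/(20\lambda)$ with probability $2/3$ on both models, even for the first coordinate. ∎
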